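# A SHARP BOUND FOR STATIONARY POINTS OF THE ENERGY OUTPUT LEAST-SQUARES FUNCTIONAL IN SADDLE POINT PROBLEMS WITH APPLICATIONS TO INCOMPRESSIBLE ELASTICITY IMAGING

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how much can be lost by minimizing the nonconvex energy output least-squares (EOLS) functional only locally. For a saddle point problem whose admissible parameters form a convex set of contrast $K>1$, we prove that the value at every stationary point, with or without quadratic regularization, is at most $\Lambda(K)$ times the infimum. The constant is explicit. It equals $K-1+1/K$ up to $K\approx1.5437$ and grows like $K^2/4$. It is best possible for every $K$, already in plane incompressible elasticity with all measurable shear moduli between $1$ and $K$ admitted. The examples are long clamped rectangles, with loads in $H^{-1}$ and Lipschitz data of arbitrarily small relative error in the energy norm. In them, a single stiff inclusion is a strict $L^\infty$-local minimizer, although the true modulus has the stiff and soft parts nearly interchanged. Local minimizers that are not global also occur on every bounded, clamped, plane Lipschitz domain, for suitable smooth loads and arbitrarily small smooth noise.

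**Keywords.** Saddle point problems; Parameter identification; Energy output least-squares; Local minimizers; Elasticity imaging.

## 1. Introduction

Elasticity imaging looks for tumors by reconstructing the stiffness of tissue from its measured deformation. Soft tissue is nearly incompressible. The standard model for a clamped incompressible body $\Omega$ with shear modulus $\ell$ asks for a displacement $u=u(\ell)$ and a pressure $p$ such that

$$-\nabla\cdot(2\ell\,\varepsilon(u)+pI)=f\ \text{ in }\Omega,\qquad \operatorname{div}u=0\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega, \tag{1.1}$$

where $\varepsilon(u)=\frac12(\nabla u+\nabla u^{\mathrm T})$. Given a measured displacement $z$, the energy output least-squares (EOLS) approach minimizes

$$J_E(\ell)=\int_\Omega \ell\,|\varepsilon(u(\ell)-z)|^2. \tag{1.2}$$

The EOLS approach was developed for nearly incompressible media in [3, 7]. Like the modified output least-squares (MOLS) approach of [14], it descends from the convex energy functional of [10]. Babaniyi, Jadamba, Khan, Richards, Sama, and Tammer [1] study both in an abstract setting that covers (1.1). They show that the MOLS objective is convex, although it need not be positive. The EOLS objective is nonnegative but is described there as nonconvex in general. For it, they prove that regularized global minimizers exist, and they derive first-order and second-order adjoint formulas. Methods built on such formulas find stationary points, and this leaves open how good the computed points are.

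Several lines of work address nonconvexity in coefficient identification. Chavent [4] gives geometric conditions that exclude parasitic local minima. Hubmer, Sherina, Neubauer, and Scherzer [13] verify a nonlinearity condition that yields local convergence of iterative methods for the Lamé parameters. More recently, Harrach [12] locally excludes false stationary points in a reformulation of discretized problems with exact data, and Wang [17] replaces the least-squares problem by tractable estimators for scalar equations. These results do not concern (1.2). We know of no earlier bound for its stationary points, and of no earlier example of a local minimizer that is not global.

**1.1. Main contributions.** For $K>1$, set

$$S=K+\frac1K,\qquad \omega=\min\Big\{S-1,\ \frac{K+\sqrt{K^2+8}}{4}\Big\},\qquad \rho=2\omega-S+1,\qquad \Lambda(K)=\frac{\omega^2}{\rho}. \tag{1.3}$$

Then $\Lambda(K)=K-1+1/K$ for $K\le K_0$, where $K_0\approx1.5437$ is the real root of $K^3-2K^2+2K-2$. Moreover, $\Lambda(K)>1$ for all $K>1$, and $\Lambda(K)\sim K^2/4$ as $K\to\infty$. The parameter bounds used in the experiments of [1] have ratio $K=10$, for which $\Lambda\approx23.71$.

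We prove the following results.

1. In the abstract setting of [1], with a convex admissible set of contrast $K$, every stationary point of the EOLS objective is globally optimal up to the factor $\Lambda(K)$. A quadratic regularizer is allowed. No identifiability or smallness assumption is needed (Theorem 3.1). Under the usual parameter choice, arbitrary stationary points of the regularized problems converge as the noise vanishes (Corollary 3.1).
2. For no $K>1$ can $\Lambda(K)$ be lowered. This remains true for strict $L^\infty$-local minimizers of (1.2) among all measurable moduli $1\le\ell\le K$, and for arbitrarily small relative noise in the energy norm (Theorem 4.1). The examples use long rectangles and loads that include line forces.
3. On every bounded plane Lipschitz domain, and for every $K>1$, there are smooth loads and arbitrarily small smooth data errors for which (1.2) has an $L^\infty$-local minimizer that is not global (Theorem 5.1).

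Thus $\Lambda(K)$ is the exact constant over all domains and loads. We do not determine the best constant for a fixed domain or for smooth loads.

Section 2 fixes the setting and splits the objective into a convex and a concave part. Section 3 proves the bound, Section 4 proves its sharpness, and Section 5 treats smooth data.

## 2. Inverse problem formulation

Let $B$ be a real Banach space, let $A\subset B$ be nonempty, convex, and bounded, and let $V,Q$ be real Hilbert spaces. Let $a:B\times V\times V\to\mathbb R$ be a bounded trilinear form that is symmetric in its last two arguments and coercive on $V$, uniformly for $\ell\in A$. Let $b:V\times Q\to\mathbb R$ be a bounded bilinear form satisfying the inf-sup condition. For $f\in V^*$, $g\in Q^*$, and $\ell\in A$, the problem

$$a(\ell,u,v)+b(v,p)=f(v),\qquad b(u,q)=g(q),\qquad\text{for all }(v,q)\in V\times Q, \tag{2.1}$$

has a unique solution $(u(\ell),p(\ell))$; see [9]. We say that $A$ has *contrast* $K>1$ if

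$$a(m,v,v)\le K\,a(\ell,v,v),\qquad\text{for all }\ell,m\in A,\ v\in V. \tag{2.2}$$

Such a $K$ always exists under the above assumptions. For data $z\in V$, put

$$J_E(\ell)=\tfrac12a(\ell,u(\ell)-z,u(\ell)-z),\qquad J_E^\kappa(\ell)=J_E(\ell)+\kappa\|\ell-\hat\ell\|_H^2.$$

Here $\kappa\ge0$. When $\kappa>0$, we assume that $A$ and $\hat\ell$ lie in a Hilbert space $H$.

Let $M=\{v\in V: b(v,q)=0\text{ for all }q\in Q\}$. Orthogonal projection onto $M$ in the inner product $a(\ell,\cdot,\cdot)$ gives a unique decomposition

$$u(\ell)-z=w(\ell)-r(\ell),\qquad w(\ell)\in M,\qquad a(\ell,r(\ell),v)=0\ \text{ for all }v\in M. \tag{2.3}$$

Hence $J_E=J_++J_-$, where

$$J_+(\ell)=\tfrac12a(\ell,w(\ell),w(\ell)),\qquad J_-(\ell)=\tfrac12a(\ell,r(\ell),r(\ell)).$$

The first term is an equation error in the dual energy norm, in the spirit of [15]. The second measures the failure of the data to satisfy the constraint.

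**Lemma 2.1.** *The functional $J_+$ is convex and $J_-$ is concave. Let $\ell,m\in A$ and $k=m-\ell$, write $u,w,r$ for the fields at $\ell$, and set*

$$\Theta(\phi)=\max_{v\in M}\big\{a(k,\phi,v)-\tfrac12a(m,v,v)\big\},\qquad \phi\in V.$$

*Then*

$$J_+(m)=J_+(\ell)-a(k,z,w)-\tfrac12a(k,w,w)+\Theta(u+r), \tag{2.4a}$$

$$J_-(m)=J_-(\ell)+\tfrac12a(k,r,r)-\Theta(r). \tag{2.4b}$$

*Proof.* By (2.1) and (2.3), we have $a(m,w(m),v)=f(v)-a(m,z,v)$ for $v\in M$. Also $r(m)-r\in M$, because $u(m)-u\in M$. Therefore

$$J_+(m)=\max_{v\in M}\big\{f(v)-a(m,z,v)-\tfrac12a(m,v,v)\big\},\qquad J_-(m)=\min_{v\in M}\tfrac12a(m,r-v,r-v). \tag{2.5}$$

These are a maximum and a minimum of affine functions of $m$, which proves the first claim. To obtain (2.4a), replace $v$ by $w-v$ in the maximum, and use $f(v)=a(\ell,z+w,v)$ on $M$ together with $z+w=u+r$. To obtain (2.4b), expand the minimum and use $a(m,r,v)=a(k,r,v)$ on $M$. □

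Since $0\le\Theta(\phi)\le C\|k\|_B^2\|\phi\|_V^2$, the terms of (2.4) that are linear in $k$ are the directional derivatives $DJ_\pm(\ell)(k)$. Their sum is

$$DJ_E(\ell)(k)=\tfrac12a(k,r-w,r-w)-a(k,u,w). \tag{2.6}$$

This agrees with [1, (5.3)], where the adjoint state is $-w$.

We call $\ell\in A$ *stationary* if $DJ_E^\kappa(\ell)(m-\ell)\ge0$ for all $m\in A$. Every local minimizer is stationary. If $b(z,\cdot)=g$, then $J_-=0$ and every stationary point is a global minimizer. Nonconvexity is therefore caused entirely by data that violate the constraint.

## 3. Stationary points of the EOLS formulation

**3.1. The global bound.** We begin with two elementary facts.

**Lemma 3.1.** *The constants in (1.3) satisfy $\omega>1$, $\rho>1$, and*

$$K+1-K\rho\ge\omega^{-2}, \tag{3.1}$$

*with equality if $\omega<S-1$.*

*Proof.* Both entries of the minimum in (1.3) exceed $1$. The second is the positive root of $1+Kt-2t^2$. Since $K+1-K\rho=K^2+2-2K\omega$, we have

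$$\omega^2(K+1-K\rho)-1=(K\omega-1)(1+K\omega-2\omega^2).$$

This proves (3.1) and the equality statement. If $\omega=S-1$, then $\rho=S-1>1$. Otherwise, $K(\rho-1)=1-\omega^{-2}>0$. □

The next lemma is a form of the Kantorovich inequality [11].

**Lemma 3.2.** *Assume (2.2). For $\ell,m\in A$, $r=r(\ell)$, and $t>0$,*

$$(2t-S)\,a(\ell,r,r)+a(m,r,r)\le 2t^2J_-(m). \tag{3.2}$$

*Proof.* Write $(\cdot,\cdot)=a(\ell,\cdot,\cdot)$ and $a(m,\cdot,\cdot)=(P\cdot,\cdot)$. The operator $P$ is self-adjoint with spectrum in $[1/K,K]$, so $P+P^{-1}\le S$. Since $(r,r)=(r,r(m))$, the left side of (3.2) is at most

$$2t\,(r,r(m))-(P^{-1}r,r)\le t^2(Pr(m),r(m)).\qquad\square$$

We now give a substitute for the gradient inequality of a convex function. Bounding all stationary points through one such inequality is analogous to the local smoothness argument for the price of anarchy [16].

**Theorem 3.1.** *Let $A$ have contrast $K$, and let $z\in V$ and $\kappa\ge0$. Then*

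$$\rho\,J_E^\kappa(\ell)+DJ_E^\kappa(\ell)(m-\ell)\le\omega^2J_E^\kappa(m),\qquad\text{for all }\ell,m\in A. \tag{3.3}$$

*In particular, every stationary point $\ell$ satisfies*

$$J_E^\kappa(\ell)\le\Lambda(K)\inf_{m\in A}J_E^\kappa(m). \tag{3.4}$$

*Proof.* We prove (3.3) separately for $J_-$, for $J_+$, and for the regularizer. Put $k=m-\ell$.

For $J_-$, the inequality is (3.2) with $t=\omega$, because $\rho-1=2\omega-S$.

For $J_+$, take $v=\omega^{-2}w$ in (2.5). Since $f(w)-a(m,z,w)=a(\ell,w,w)-a(k,z,w)$, we obtain

$$2\omega^2J_+(m)\ge2a(\ell,w,w)-2a(k,z,w)-\omega^{-2}a(m,w,w).$$

By (2.4a), (2.2), and Lemma 3.1, it follows that

$$\begin{aligned}2\big[\omega^2J_+(m)-\rho J_+(\ell)-DJ_+(\ell)(k)\big]&\ge(1-\rho)\,a(\ell,w,w)+(1-\omega^{-2})\,a(m,w,w)\\&\ge K^{-1}\big(K+1-K\rho-\omega^{-2}\big)\,a(\ell,w,w)\ge0.\end{aligned}$$

For the regularizer, put $e=\ell-\hat\ell$ and $e'=m-\hat\ell$. Lemma 3.1 gives $2-\rho\ge K+1-K\rho\ge\omega^{-2}$. Hence

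$$\rho\|e\|_H^2+2(e,e'-e)_H\le2(e,e')_H-\omega^{-2}\|e\|_H^2\le\omega^2\|e'\|_H^2.$$

Adding the three inequalities proves (3.3), and (3.4) follows. □

**3.2. Convergence of stationary points.** The choice $t=S/2$ in (3.2), combined with the convexity of $J_+$, gives

$$J_E(\ell)+DJ_E(\ell)(m-\ell)\le\tfrac14S^2J_E(m).$$

The regularizer is convex, so every stationary point also satisfies

$$J_E(\ell)+\kappa\|\ell-\hat\ell\|_H^2\le\tfrac14S^2J_E(m)+\kappa\|m-\hat\ell\|_H^2,\qquad\text{for all }m\in A. \tag{3.5}$$

This estimate can replace global minimality in the standard convergence proof for Tikhonov regularization [8].

**Corollary 3.1.** *Let $H$ be continuously embedded in $B$, let $A$ be closed in $H$, and let $u^\dagger\in u(A)$. Suppose that $\|z_n-u^\dagger\|_V\le\delta_n$, $0<\kappa_n\to0$, and $\delta_n^2/\kappa_n\to0$. Let $\ell_n$ be any stationary point of $J_E^{\kappa_n}$ with data $z_n$. Then $\ell_n$ converges in $H$ to the element $\ell^\dagger$ of $\{\ell\in A:u(\ell)=u^\dagger\}$ nearest to $\hat\ell$.*

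*Proof.* This set is defined within $A$ by the linear equations $a(\ell,u^\dagger,v)=f(v)$, $v\in M$. It is therefore closed and convex, and $\ell^\dagger$ is unique. Taking $m=\ell^\dagger$ in (3.5) yields $u(\ell_n)\to u^\dagger$ in $V$ and $\limsup\|\ell_n-\hat\ell\|_H\le\|\ell^\dagger-\hat\ell\|_H$. Every weak cluster point of $(\ell_n)$ lies in $A$ and satisfies the linear equations, so it equals $\ell^\dagger$. The bound on the norms then gives strong convergence. □

## 4. Sharpness of the bound in incompressible elasticity

From now on, $\Omega\subset\mathbb R^2$ is a bounded Lipschitz domain, $V=H_0^1(\Omega)^2$, and $Q$ is the space of $L^2$ functions with mean zero. We take $g=0$, $B=L^\infty(\Omega)$, and

$$a(\ell,u,v)=\int_\Omega2\ell\,\varepsilon(u):\varepsilon(v),\qquad b(v,q)=\int_\Omega q\operatorname{div}v,\qquad A=\{\ell\in B:1\le\ell\le K\}.$$

Thus $A$ has contrast $K$, $J_E$ is given by (1.2), and $M$ consists of the divergence-free fields. Local minimality refers to the norm of $B$, and $\|\cdot\|$ denotes the $L^2(\Omega)$ norm. We write $\nabla^\perp\psi=(\partial_y\psi,-\partial_x\psi)$ and $\operatorname{curl}v=\partial_xv_2-\partial_yv_1$.

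**Theorem 4.1.** *Let $K>1$ and $0<\eta<1$. There are a rectangle $\Omega$, a rectangle $\mathcal I\Subset\Omega$, a load $f\in V^*$, Lipschitz data $z\in V$, and a modulus $\ell^\dagger\in A$ with the following properties.*

1. *The modulus $\ell^\circ=1+(K-1)\mathbf 1_{\mathcal I}$ is a strict local minimizer of $J_E$ on $A$.*
2. *$J_E(\ell^\circ)>(\Lambda(K)-\eta)\,J_E(\ell^\dagger)$.*
3. *$\|\varepsilon(z-u(\ell^\dagger))\|<\eta\,\|\varepsilon(z)\|$.*
4. *$|\ell^\dagger-(K+1-\ell^\circ)|<\eta$ outside a set of measure less than $\eta|\Omega|$.*

The construction uses two known effects. The pressure can absorb a change in the modulus [2], and in a long channel a small divergence can force a large shear strain [6].

**4.1. A criterion for local minimality.** We choose the three fields in (2.3) first, and define the load and the data from them.

**Lemma 4.1.** *Let $\ell\in A$ take only the values $1$ and $K$. Let $u,w\in M$, and let $r\in V$ satisfy $a(\ell,r,v)=0$ for all $v\in M$. Set*

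$$f=a(\ell,u,\cdot),\qquad z=u-w+r,\qquad G=|\varepsilon(r-w)|^2-2\,\varepsilon(u):\varepsilon(w).$$

*Suppose that, for some $c>0$, we have $G\ge c|\varepsilon(r)|^2$ a.e. on $\{\ell=1\}$ and $G\le-c|\varepsilon(r)|^2$ a.e. on $\{\ell=K\}$. Then*

$$J_E(m)-J_E(\ell)\ge\frac12\int_\Omega|G|\,|m-\ell|,\qquad\text{for all }m\in A\text{ with }\|m-\ell\|_B\le c/2. \tag{4.1}$$

*Proof.* By uniqueness, $u(\ell)=u$, $w(\ell)=w$, and $r(\ell)=r$. Put $k=m-\ell$. The sign conditions give $kG=|k||G|$, so $DJ_E(\ell)(k)=\int|k||G|$ by (2.6). Pointwise maximization gives

$$\Theta(r)\le\int_\Omega\frac{k^2}{m}|\varepsilon(r)|^2\le\frac12\int_\Omega|k||G|.$$

Now add (2.4a) and (2.4b), and use $\Theta(u+r)\ge0$. □

**4.2. A model with four layers.** The step functions below will describe the shear strains across a channel. For a step function $U$ on $(0,1)$, write $\langle U\rangle=\int_0^1U$.

**Lemma 4.2.** *Let $K>1$ and $0<\eta<1$. There are $\theta\in(0,1)$, a step function $\mu^\dagger$ with values in $[1,K]$, and step functions $X,W,X^\dagger$ of mean zero with the following properties. Put $\mu^\circ=K$ on $(0,\theta)$ and $\mu^\circ=1$ on $(\theta,1)$, and let $R=1/\mu^\circ$ and $Z=X-W+R$. Then:*

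*(a) $(R-W)^2-2XW$ is negative on $(0,\theta)$ and positive on $(\theta,1)$;*

*(b) $\mu^\dagger X^\dagger-\mu^\circ X$ is constant;*

*(c) the numbers $j^\circ=\langle\mu^\circ(X-Z)^2\rangle$ and $j^\dagger=\langle\mu^\dagger(X^\dagger-Z)^2\rangle$ satisfy $j^\circ>(\Lambda(K)-\eta)j^\dagger$ and $j^\dagger<\eta^2\langle Z^2\rangle$;*

*(d) $|\mu^\dagger-(K+1-\mu^\circ)|<\eta$ outside a set of length less than $\eta^3$.*

*Proof.* *Step 1: Parameters.* Put $\nu=K+1-2\omega^{-2}>0$ and $\zeta=(K-1)/\nu$. Fix $\sigma$ and $q$ with

$$1<\sigma<S-1,\qquad 0<q\nu<S-1-\sigma. \tag{4.2}$$

Choose $\theta$ so that

$$\theta+\frac{1-\theta}{K}=\sigma d,\qquad\text{where } d=1-\theta+\frac\theta K=\langle R\rangle.$$

The quotient $(\theta+(1-\theta)/K)/d$ increases from $1$ to $K$ as $\theta$ runs from $\frac12$ to $1$. Hence such a $\theta\in(\frac12,1)$ exists. Direct expansion gives

$$(K-1)(1-\theta-\theta K^{-2})=(S-1-\sigma)d.$$

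With $\lambda=qd/(4\zeta^2)$, we therefore have

$$\gamma:=1-\theta-\theta K^{-2}-4\zeta\lambda=\frac{d\,(S-1-\sigma-q\nu)}{K-1}>0.$$

*Step 2: The layers.* For large $n$, divide $(0,1)$ into four consecutive intervals, and define $X$ and $W$ by the following table.

| | $I_1$ | $I_2$ | $I_3$ | $I_4$ |
|---|---|---|---|---|
| length | $\theta-\lambda n^{-2}$ | $\lambda n^{-2}$ | $1-\theta-n^{-2}$ | $n^{-2}$ |
| $\mu^\circ$ | $K$ | $K$ | $1$ | $1$ |
| $X$ | $-n$ | $-\zeta n$ | $n$ | $X_4$ |
| $W$ | $-\dfrac{K^{-2}+\gamma_n}{2n}$ | $2-2\zeta n$ | $\dfrac{1-\gamma_n}{2n}$ | $0$ |

The numbers $X_4$ and $\gamma_n$ are determined by $\langle X\rangle=\langle W\rangle=0$. As $n\to\infty$, we get $X_4/n^3\to2\theta-1>0$ and $\gamma_n\to\gamma$. The four values of $(R-W)^2-2XW$ are

$$-\gamma+o(1),\qquad-4\zeta(1-K^{-1})\,n+O(1),\qquad\gamma+o(1),\qquad1.$$

Thus (a) holds for large $n$. Moreover,

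$$j^\circ=\langle\mu^\circ(R-W)^2\rangle\to d+4K\lambda\zeta^2=d\,(1+Kq),\qquad\langle Z^2\rangle\to\infty. \tag{4.3}$$

*Step 3: The true modulus.* Put $\beta=(K-1)n$. Set $\mu^\dagger=1$ on $I_2$ and $\mu^\dagger=(\mu^\circ X+\beta)/Z$ elsewhere. The values on $I_1$, $I_3$, and $I_4$ are

$$\frac{n}{n-K^{-1}+o(1)},\qquad\frac{Kn}{n+1+o(1)},\qquad\frac{X_4+\beta}{X_4+1}.$$

They lie in $[1,K]$ for large $n$ and tend to $1$, $K$, and $1$, respectively. This proves (d) and shows that $\langle1/\mu^\dagger\rangle\to\sigma d$.

Define $X^\dagger=(\mu^\circ X+\beta')/\mu^\dagger$, with the constant $\beta'$ chosen so that $\langle X^\dagger\rangle=0$. Then (b) holds.

The function $e=\mu^\circ X+\beta-\mu^\dagger Z$ vanishes outside $I_2$. On $I_2$, it equals

$$\big(K-1-(K+1)\zeta\big)n+O(1)=-2\zeta\omega^{-2}n+O(1).$$

The function $\mu^\dagger(X^\dagger-Z)$ differs from $e$ by a constant. With respect to the weight $1/\mu^\dagger$, it therefore has the same variance as $e$, and its mean is $-d/\langle1/\mu^\dagger\rangle$. Consequently,

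$$j^\dagger\le\frac{d^2}{\langle1/\mu^\dagger\rangle}+\Big\langle\frac{e^2}{\mu^\dagger}\Big\rangle\longrightarrow d\,\big(\sigma^{-1}+q\omega^{-4}\big). \tag{4.4}$$

*Step 4: The ratio.* By (4.3) and (4.4), it remains to show that

$$\frac{1+Kq}{\sigma^{-1}+q\omega^{-4}} \tag{4.5}$$

comes arbitrarily close to $\Lambda(K)$ under (4.2).

If $\omega=S-1$, let $\sigma\to S-1$ and $q\to0$. Then (4.5) tends to $S-1=\Lambda(K)$.

If $\omega<S-1$, take $\sigma=\omega$ and let $q$ increase to $q_*=(S-1-\omega)/\nu$. Equality in (3.1) gives $K\rho=\nu+\omega^{-2}$. Hence

$$\rho\,(1+Kq_*)=\rho+(S-1-\omega)+q_*\omega^{-2}=\omega^2\big(\omega^{-1}+q_*\omega^{-4}\big),$$

and (4.5) tends to $\omega^2/\rho=\Lambda(K)$.

In either case, we obtain (c) by fixing $\sigma$ and $q$ first and then taking $n$ large. □

**4.3. Construction of the phantom.** Fix the objects of Lemma 4.2, put $h=\theta^{1/3}$, and let $L\ge2$. Define

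$$\Omega=(-L-2,L+2)\times(-1,1),\qquad\mathcal I=(-L,L)\times(-h,h),\qquad\ell^\circ=1+(K-1)\mathbf 1_{\mathcal I}.$$

We divide $\Omega$ into the core $\mathcal C=\Omega\cap\{|x|<L-1\}$ and the ends $\mathcal E=\Omega\cap\{|x|>L-1\}$. The area of $\mathcal E$ does not depend on $L$. In this subsection, *uniformly* means independently of $L$.

A step function $U$ is regarded as the function $U(|y|^3)$ on $\Omega$. Then $\ell^\circ=\mu^\circ$ on $\mathcal C$, and $\int_{-1}^1y^2U\,dy=\frac23\langle U\rangle$. We set

$$\mathsf E=\frac12\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

For $v\in M$, we have $\int_\Omega v_1=\int_\Omega v\cdot\nabla x=0$. Integration by parts then gives, for $v\in M$ and $\phi\in V$,

$$\int_\Omega y\,\mathsf E:\varepsilon(v)=\int_\Omega y\operatorname{curl}v=0,\qquad\int_\Omega2\,\varepsilon(\phi):\varepsilon(v)=\int_\Omega\operatorname{curl}\phi\,\operatorname{curl}v. \tag{4.6}$$

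**Lemma 4.3.** *There is a uniformly Lipschitz field $r_0\in V$ such that $\varepsilon(r_0)=-yR\,\mathsf E$ on $\mathcal C$ and $a(\ell^\circ,r_0,v)=0$ for all $v\in M$.*

*Proof.* Put $F(t,s)=ts^2/(|t|+s)$ for $s>0$, and $F(t,s)=0$ for $s\le0$. For $s>0$,

$$\partial_tF=\frac{s^3}{(|t|+s)^2},\qquad\partial_sF=\frac{ts\,(2|t|+s)}{(|t|+s)^2}.$$

Thus $\nabla F$ is Lipschitz on $\mathbb R^2$, and $\nabla F(0,s)=(s_+,0)$. Fix $\chi\in C_c^\infty(-1,1)$ equal to $1$ near $0$. For $l\ge2$ and $0<\tau\le1$, define

$$d_\tau(y)=\tfrac12(\tau^2-y^2),\qquad P_{l,\tau}(x,y)=\sum_\pm\chi(x\pm l)\,F\big(x\pm l,d_\tau(y)\big).$$

The gradient of $P_{l,\tau}$ equals $((d_\tau)_+,0)$ on the lines $|x|=l$. It vanishes where $|y|\ge\tau$ and where $\big||x|-l\big|\ge1$. Set

$$r_0=(d_1,0)-\nabla P_{L+2,1}-\nabla P_{L,h}-(1-K^{-1})\,\mathbf 1_{\mathcal I}\,\big[(d_h,0)-\nabla P_{L,h}\big].$$

The bracket vanishes on $\partial\mathcal I$, so $r_0$ is uniformly Lipschitz. The field $r_0$ vanishes on $\partial\Omega$ and has the required strain on $\mathcal C$. It equals the constant vector $\bar r=(d_1(h),0)$ on $\partial\mathcal I$, and $\ell^\circ\operatorname{curl}r_0=y$ in $\Omega$.

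Apply (4.6) to $\phi=r_0+(K-1)\mathbf 1_{\mathcal I}(r_0-\bar r)\in V$, for which $\nabla\phi=\ell^\circ\nabla r_0$. This gives $a(\ell^\circ,r_0,v)=\int_\Omega y\operatorname{curl}v=0$. □

*Proof of Theorem 4.1.* *Step 1: Shear fields.* For a step function $U$ with $\langle U\rangle=0$, put

$$\varphi_U(y)=\int_y^1t\,U(|t|^3)\,dt,\qquad\psi_U(y)=\int_{-1}^y\varphi_U.$$

Both functions vanish at $y=\pm1$, because the first integrand is odd and $\psi_U(1)=\frac23\langle U\rangle$. Choose $\chi_L\in C_c^\infty(-L-2,L+2)$ equal to $1$ on $[-L,L]$, with uniformly bounded derivatives. Then $v_U=\nabla^\perp(\chi_L\psi_U)$ belongs to $M$, is uniformly Lipschitz, and satisfies $\varepsilon(v_U)=-yU\mathsf E$ on $\mathcal C$.

*Step 2: Two fields supported in the ends.* Fix $\chi_0\in C_c^\infty(-1,1)$ equal to $1$ on $[-h,h]$, and let

$$v_*=\nabla^\perp\big(\chi_L(x)\,\chi_0(y)\,(|x|-L+1)_+^2\big)\in M.$$

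This field is uniformly Lipschitz and vanishes on $\mathcal C$. It satisfies $|\varepsilon(v_*)|^2=2$ on $\mathcal E\cap\mathcal I$.

By Vitali's theorem, the open set $\mathcal E\setminus\overline{\mathcal I}$ is, up to a null set, a disjoint union of discs with centers $\mathbf x_i$ and radii $t_i$. Put

$$r_*=\sum_i\nabla\Big(t_i^{-2}\big(t_i^2-|\mathbf x-\mathbf x_i|^2\big)_+^2\Big).$$

On the $i$-th disc, the eigenvalues of $\nabla r_*$ are $-4(1-s)$ and $-4(1-3s)$, where $s=|\mathbf x-\mathbf x_i|^2/t_i^2$. The series therefore converges in $V$ to a uniformly Lipschitz, curl-free field. We have $2\le|\varepsilon(r_*)|\le8$ a.e. on $\mathcal E\setminus\mathcal I$, and $\varepsilon(r_*)=0$ a.e. elsewhere. Since $\ell^\circ=1$ on $\mathcal E\setminus\mathcal I$, identity (4.6) gives $a(\ell^\circ,r_*,v)=0$ for all $v\in M$.

*Step 3: Local minimality.* We apply Lemma 4.1 to $\ell^\circ$ with

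$$u=v_X+c_1v_*,\qquad w=v_W+c_1v_*,\qquad r=r_0+c_2r_*.$$

This defines $f$ and the Lipschitz data $z=v_X-v_W+r$. We check the sign of $G$ in three regions.

- On $\mathcal C$, we have $G=\frac12y^2[(R-W)^2-2XW]$ and $|\varepsilon(r)|^2=\frac12y^2R^2$. The required inequalities follow from Lemma 4.2(a).
- On $\mathcal E\cap\mathcal I$, the strain $\varepsilon(r)=\varepsilon(r_0)$ is bounded, and $G\le-2c_1^2+C(1+c_1)$ with $C$ independent of $L$ and $c_2$. Fix $c_1>0$ so large that $G\le-1$ there.
- On $\mathcal E\setminus\mathcal I$, the strains of $u$ and $w$ are now uniformly bounded, while $|\varepsilon(r)|\ge2c_2-C$. Fix $c_2$ so large that $G\ge\frac12|\varepsilon(r)|^2>0$ a.e. there.

Both $c_1$ and $c_2$ are independent of $L$. Since $G\ne0$ a.e., estimate (4.1) proves assertion 1.

*Step 4: The true modulus.* Let $\ell^\dagger=\mu^\dagger(|y|^3)$ on $\Omega$. By Lemma 4.2(b), there is a constant $\beta'$ such that the uniformly bounded matrix field

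$$\Sigma=\ell^\dagger\varepsilon(v_{X^\dagger})-\ell^\circ\varepsilon(u)+\beta'y\,\mathsf E$$

vanishes on $\mathcal C$. By (4.6),

$$a\big(\ell^\dagger,v_{X^\dagger}-u(\ell^\dagger),v\big)=2\int_{\mathcal E}\Sigma:\varepsilon(v),\qquad\text{for all }v\in M.$$

Taking $v=v_{X^\dagger}-u(\ell^\dagger)$ shows that $\|\varepsilon(v_{X^\dagger}-u(\ell^\dagger))\|$ is uniformly bounded. We also have $\varepsilon(z)=-yZ\mathsf E$ on $\mathcal C$, and the strains of $u$, $v_{X^\dagger}$, and $z$ are uniformly bounded on $\mathcal E$. Hence, as $L\to\infty$,

$$\frac{J_E(\ell^\circ)}{L}\to\frac23j^\circ,\qquad\frac{J_E(\ell^\dagger)}{L}\to\frac23j^\dagger,\qquad\frac{\|\varepsilon(z)\|^2}{L}\to\frac23\langle Z^2\rangle.$$

Since $\|\varepsilon(z-u(\ell^\dagger))\|^2\le J_E(\ell^\dagger)$, Lemma 4.2(c) gives assertions 2 and 3 for large $L$.

Finally, the cube root maps a subset of $(0,1)$ of length $s$ onto a set of length at most $s^{1/3}$. Assertion 4 therefore follows from Lemma 4.2(d) and $|\mathcal E|/|\Omega|\to0$. □

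**Remark 4.1.** The constant in (3.4) is also optimal for regularized problems. Let $H$ be any finite-dimensional subspace of $B$ containing $\ell^\circ$ and $\ell^\dagger$, replace $A$ by $A\cap H$, and let $\hat\ell\in H$ be arbitrary. The integral in (4.1) defines a norm on $H$. Hence assertions 1 and 2 of Theorem 4.1 hold for $J_E^\kappa$ whenever $\kappa>0$ is small enough. Here $H$ is compactly embedded in $B$, as required in [1].

**Remark 4.2.** The false inclusion also fits the data closely when $\eta$ is small. By Theorem 3.1, this is unavoidable. A stationary point can be far from the true modulus, but its energy misfit exceeds that of the true modulus by a factor of at most $\Lambda(K)$.

## 5. Smooth data on an arbitrary domain

The long channel and the nonsmooth load were used to reach the exact constant. Neither is needed for a local minimizer to fail to be global.

**Theorem 5.1.** *Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain and let $K>1$. There are a nonzero divergence-free field $u_0\in C_c^\infty(\Omega)^2$ and sequences of loads and data $f_n,z_n\in C_c^\infty(\Omega)^2$ with the following properties. For every $j$, we have $f_n\to-\Delta u_0$ and $z_n\to u_0$ in $C^j(\overline\Omega)^2$. For all large $n$, the modulus $\ell\equiv1$ is a local minimizer of $J_E$ on $A$, but not a global one.*

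The limit $u_0$ is the exact displacement for $\ell\equiv1$ under the limiting load, so the limiting objective is convex.

*Proof.* Fix a disc $D\Subset\Omega$ and a divergence-free field $u_0\in C_c^\infty(D)^2$ with $\max|\varepsilon(u_0)|=1$. Choose Cartesian coordinates in which the maximum is attained at the origin and $\varepsilon(u_0)(0)$ is diagonal.

Let $r=\nabla\pi$, where $\pi\in C_c^\infty(\Omega)$ equals $xy$ on $D$. Then $a(1,r,v)=0$ for all $v\in M$, and $|\varepsilon(r)|^2=2$ on $D$. Since $r$ is divergence-free on $D$, cutting off its stream function gives a divergence-free field $u_1\in C_c^\infty(D)^2$ equal to $-r$ near the origin. For $\gamma\in(0,1)$, to be fixed below, put

$$u=nu_0+u_1,\qquad w=\frac{1-\gamma}{n}\,u_0,\qquad f=-\Delta u,\qquad z=u-w+r.$$

The function $G$ of Lemma 4.1 equals $|\varepsilon(r)|^2$ outside $D$. On $D$,

$$G=2-2(1-\gamma)|\varepsilon(u_0)|^2+O(1/n).$$

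For large $n$, we thus have $G\ge\gamma$ on $D$ and $G(0)\le3\gamma$. By Lemma 4.1, $\ell\equiv1$ is a local minimizer.

To lower the objective we insert a thin strip, a classical variation in optimal design [5]. Keep $n$ fixed. For small $t>0$, let $T=(-t,t)\times(-t^2,t^2)$, $k=(K-1)\mathbf 1_T$, and $m=1+k$. Lemma 2.1 gives

$$J_E(m)-J_E(1)=(K-1)\int_TG+\Theta(u+r)-\Theta(r). \tag{5.1}$$

We first bound $\Theta(r)$ from below. Fix $\chi\in C_c^\infty(-1,1)$ with $\int\chi=1$, and $\psi\in C_c^\infty(\mathbb R)$ with $\psi(s)=s^2$ on $[-1,1]$. The field

$$v=\nabla^\perp\big(t^4\chi(x/t)\,\psi(y/t^2)\big)\in M$$

satisfies $a(k,r,v)=2(K-1)|T|$ and $a(m,v,v)\le CK|T|$. Optimizing over its multiples yields $\Theta(r)\ge c_0|T|$, where $c_0>0$ depends only on $K$.

Next we bound $\Theta(u+r)$ from above. On $T$, we have $u+r=nu_0$. The matrix $\varepsilon(u_0)(0)$ is diagonal, and $\partial_yv_2=-\partial_xv_1$ for $v\in M$. Therefore

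$$|a(k,u+r,v)|\le C_n\Big(\Big|\int_T\partial_xv_1\Big|+t\,|T|^{1/2}\|\nabla v\|\Big),\qquad\text{for all }v\in M.$$

Extend $v$ by zero. Plancherel's theorem gives

$$\Big|\int_T\partial_xv_1\Big|^2\le\|\nabla v\|^2\int_{\mathbb R^2}\frac{\xi_1^2}{|\xi|^2}\,|\widehat{\mathbf 1_T}(\xi)|^2\,d\xi=o(|T|)\,\|\nabla v\|^2\qquad\text{as }t\to0.$$

The last step follows from the substitution $\xi=(\xi_1'/t,\xi_2'/t^2)$ and dominated convergence. Since $a(m,v,v)\ge\|\nabla v\|^2$ on $M$, we conclude that $\Theta(u+r)=o(|T|)$.

Equation (5.1) now gives

$$J_E(m)-J_E(1)\le\big(3\gamma(K-1)-c_0+o(1)\big)|T|.$$

As $c_0$ does not depend on $\gamma$ or $n$, we may fix $\gamma<c_0/(3(K-1))$ at the outset. The right side is then negative for small $t$.

Finally, set $f_n=f/n$ and $z_n=z/n$. This multiplies $J_E$ by $n^{-2}$ and gives the stated convergence. □
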